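\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ncrk}{ncrk}

\title{Subspace Cuts in Network Coding\\ and Linear-Size Networks in General Position}
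\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under randomized network coding, min-cuts determine how fast sums of the receivers' subspaces grow, but not how fast intersections of three or more of them do. We consider synchronous lossless networks whose nodes buffer all their packets, over any finite field. We show that every fixed expression formed from the receivers' subspaces by sums and intersections has, almost surely, dimension $\kappa t+O(\log t)$ after $t$ timeslots. The integer $\kappa$ is given by a min-cut theorem in which a cut labels the nodes by subspaces. Such cuts expose bottlenecks that ordinary cuts miss, even in some expanders. Our main result is that all these bottlenecks can be avoided at linear cost. We construct an acyclic network of bounded degree, with $n$ inputs, $n$ outputs and $O(n)$ links, whose minimum subspace cuts are exactly those of a single node attached to all the terminals, over every field and in every dimension. The constant in $O(n)$ is absolute but very large. In this network, intersections of any number of receivers grow at the generic rate. If its coding coefficients are noncommuting variables, the $n^2$ entries of its transfer matrix satisfy no nontrivial rational identity.
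\end{abstract}

\section{Introduction}

In randomized network coding every node forwards random combinations of the packets it holds, so what a receiver knows is a subspace of the source space \cite{ACLY,Ho}. Jafari Siavoshani, Fragouli and Diggavi \cite{JFD} observed that the relative position of these subspaces records the topology. Independently sampled subspaces are in general position, so an unexpected overlap points to a bottleneck. They used this to infer topologies and to rewire peer-to-peer overlays of small degree.

Their observation raises two questions. Exactly how does the topology determine the relative position of the collected subspaces? And can a sparse network avoid every unexpected overlap? For two receivers the answers are classical, because the dimensions of both subspaces and of their sum are given by min-cuts. For three receivers this already fails: two networks can agree on all min-cuts between terminals and differ in the rate of a triple intersection. We answer both questions at the level of rates, for synchronous lossless networks with unbounded buffers.

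We begin with a min-cut theorem (Theorem~\ref{thm:cut}). An ordinary cut labels each node by $0$ or $1$. A \emph{subspace cut} labels each node by a subspace of an auxiliary space, and a link pays for the dimensions of its tail's label that are missing from its head's label. Minimum subspace cuts give the rate of every expression in sums and intersections of the receivers' subspaces. The theorem holds over every finite field, including $\F_2$, and the network may have cycles. We also show that good connectivity in the usual sense does not control these cuts. Some expanders lose nothing on ordinary cuts and lose a factor of order $\log n$ on a subspace cut (Theorem~\ref{thm:bad}).

We then turn to design. The best possible network is a \emph{hub}, a single node that sees every input and feeds every output. It mixes $n^2$ pairs of links. Our main result (Theorem~\ref{thm:main}) is an acyclic network of bounded degree, with $O(n)$ links, that has exactly the minimum subspace cuts of the hub. One network serves all fields and all dimensions of the auxiliary space. When that dimension is one, the statement is Valiant's theorem that superconcentrators of linear size exist \cite{Val}. The difficulty is that the degree must not grow with the dimension. We overcome it with a sampling theorem for subspaces (Theorem~\ref{thm:disp}), whose degree depends only on the desired error.

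Finally we draw two consequences. The intersection rates in our network obey the formula that characterizes higher-order MDS codes, for all orders at once (Corollary~\ref{cor:mds}). And with noncommuting coefficients, the entries of its transfer matrix generate a free skew field (Theorem~\ref{thm:free}). Valiant's theorem shows that nonvanishing minors cannot force a linear circuit to have superlinear size. Ours shows the same for all noncommutative rank conditions together.

We set up the model in \S\ref{sec:model} and prove the min-cut theorem in \S\ref{sec:rates}. The sampling theorem is developed in \S\ref{sec:sample} and used for the construction in \S\ref{sec:net}. Limitations and open problems are discussed in \S\ref{sec:concl}. The longer proofs are in two appendices.

\subsection{Related Work}

Passive inference from coding vectors was developed in \cite{JFD} and, for receivers that know the random codebooks of the nodes, by Yao, Jaggi and Chen \cite{YJC}. Our proof of Theorem~\ref{thm:cut} extends Haeupler's projection analysis \cite{Hae} from scalar to vector-valued projections. Minimization over subspaces is familiar from generic partitioned matrices \cite{IM} and from the formula of Fortin and Reutenauer for noncommutative rank \cite{FR}. Theorem~\ref{thm:cut} is a counterpart of that formula for causal random codes over a fixed field. Other linear-algebraic and sheaf-theoretic versions of Menger's theorem appear in \cite{Wea,GK}.

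Our recursion has the shape of Pippenger's superconcentrator \cite{Pip}. Intersections of spans of columns of a generic matrix were computed by Tian \cite{Tian} and by Brakensiek, Gopi and Makam \cite{BGM}, who related them to optimal list decoding. Expanders have recently been applied to families of subspaces in constructions of subspace design codes \cite{GGH,AE}. The mixing bound used in \cite{AE} loses the square root of the number of subspaces of $\F_q^r$, so it calls for a degree that grows with $q$ and $r$. Analytic methods give dimension-free expansion in characteristic zero \cite{LZ}, but Theorem~\ref{thm:bad} shows that a spectral gap is not enough over finite fields.

One intermediate step of our argument, Lemma~\ref{lem:gap}, is a nonlinear spectral gap for cones over spherical buildings. Izeki, Kondo and Nayatani \cite{IKN} obtained estimates for such cones that depend on the dimension. Our iteration is that of Mendel and Naor \cite{MN13,MN15}, which builds on the zigzag method \cite{RVW}. Its base case comes from a Bogomolov-type inequality on an abelian surface \cite{Muk}. Three earlier ideas suggested that argument: filtered spaces as vector bundles \cite{FW}, parabolic bundles on blown-up arrangements \cite{Pan}, and shifts in place of derivatives, as in the folded Wronskian \cite{GKop}. The error reduction in Lemma~\ref{lem:sampler} resembles derandomized squaring \cite{RV}.

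\section{Models: Networks, Coding and Tests}\label{sec:model}

\subsection{Notation}

All vector spaces have finite dimension. We write $[n]=\{1,\dots,n\}$, and $\E$ over a finite set denotes the uniform average. For subspaces $A,B$ of a common space let
\[
\delta(A,B)=\dim A-\dim(A\cap B)=\dim (A+B)-\dim B .
\]
This quantity increases with $A$, decreases with $B$, and satisfies $\delta(A,C)\le\delta(A,B)+\delta(B,C)$. The subspace metric of \cite{KK} is $d_S(A,B)=\delta(A,B)+\delta(B,A)$.

\subsection{Network Operation}

A network $\N$ is a directed multigraph with $\vartheta$ nodes and links of unit capacity. Besides its internal links it has $k$ \emph{inputs}, which have only a head, and $n$ \emph{outputs}, which have only a tail. Inputs and outputs are the \emph{terminals}, and a \emph{receiver} is a set of outputs. The \emph{hub} is the network with one node and no internal links.

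In each timeslot $\tau=1,2,\dots$, every input delivers a new source packet. On each of its outgoing links, every node sends a linear combination of all the packets it received before slot $\tau$. All coefficients are independent and uniform in $\F_q$. This is the synchronous protocol of \cite{JFD}, without waiting times and with a source that does not run out of packets.

After $t$ slots the coding vectors lie in $\F_q^{kt}$. For a terminal $e$, let $\Pi_e(t)$ be the span of the coding vectors that $e$ has carried. For a receiver $R$ let $\Pi_R(t)=\sum_{r\in R}\Pi_r(t)$. A random quantity has \emph{rate} $\kappa$ if almost surely it equals $\kappa t+O(\log t)$ as $t\to\infty$. The rate of a subspace is the rate of its dimension. The field and the network stay fixed in this limit.

\subsection{Tests and Subspace Cuts}

\begin{definition}
A \emph{test} $(X,Y)$ over a field $K$ consists of a $K$-vector space $V$, a subspace $X_s\subseteq V$ for each input $s$, and a subspace $Y_r\subseteq V$ for each output $r$. A \emph{subspace cut} assigns a subspace $U_v\subseteq V$ to each node $v$. Its cost is
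\[
\cost(U)=\sum_s\delta(X_s,U_{\head s})+\sum_{e\text{ internal}}\delta(U_{\tail e},U_{\head e})+\sum_r\delta(U_{\tail r},Y_r).
\]
We denote the minimum cost by $c_\N(X,Y)$.
\end{definition}

For $\dim V=1$ this is the ordinary min-cut between a set of inputs and a set of outputs. Constant labelings show that every network satisfies
\begin{equation}\label{eq:hub}
c_\N(X,Y)\le c_\hub(X,Y)=\min_W\Big[\sum_s\delta(X_s,W)+\sum_r\delta(W,Y_r)\Big].
\end{equation}

A test over $\F_q$ defines a statistic of the coding vectors. Replace each source packet at input $s$ by a vector of $X_s$, run the network with the same coefficients, and reduce the vectors leaving output $r$ modulo $Y_r$. This is a linear map
\[
\bigoplus_s X_s^{\,t}\longrightarrow\bigoplus_r (V/Y_r)^t ,
\]
determined by the coding vectors at the outputs. We call its rank $\rho(t)$ the \emph{rank of the test}.

\section{Rates of Sums and Intersections}\label{sec:rates}

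\subsection{A Min-Cut Theorem}

\begin{theorem}\label{thm:cut}
Consider any network operating as in \S\ref{sec:model} and any test over $\F_q$. Let $m=\dim V$ and $c=c_\N(X,Y)$. Then always $\rho(t)\le ct$, and for $t\ge1$ and $j\ge0$,
\[
\mathbb{P}\big[\rho(t)\le ct-\vartheta m(c+\log_q t)-j\big]\le q^{-j}.
\]
In particular $\rho(t)$ has rate $c$.
\end{theorem}

\begin{proof}
Fix the coefficients and a cut $U$ of cost $c$. Slot by slot, require the vector on each link to lie in the label of its head, or in $Y_r$ if the link is an output $r$. Once the requirements of the earlier slots hold, the vector on a link lies in the label of its tail, or in $X_s$ for an input. So each slot adds at most $c$ linear conditions on the input vectors. Inputs that meet all conditions are in the kernel of the test. Hence $\rho(t)\le ct$.

For the lower bound, feed in independent uniform vectors from the spaces $X_s$. Let $\mathcal A$ be the event that in all $t$ slots every output $r$ carries a vector of $Y_r$. Conditioning on the coefficients gives $\mathbb P[\mathcal A]=\E\, q^{-\rho(t)}$.

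Let $U_v(\tau)$ be the span of the vectors that $v$ has received before slot $\tau$. Call slot $\tau$ \emph{quiet} if every vector delivered to a node $v$ lies in $U_v(\tau)$ and every output $r$ carries a vector of $Y_r$. Given the past, the vectors of slot $\tau$ are independent. Each is uniform in $U_{\tail e}(\tau)$, or in $X_s$ for an input. The slot is therefore quiet with conditional probability
\[
q^{-\cost(U(\tau))}\le q^{-c}.
\]
On $\mathcal A$, each slot that is not quiet increases $\sum_v\dim U_v$, so at least $t-\vartheta m$ slots are quiet. A union bound over their positions gives
\[
\E\, q^{-\rho(t)}\le t^{\vartheta m}q^{-c(t-\vartheta m)},
\]
which is also true, trivially, for $t<\vartheta m$. Markov's inequality yields the stated bound. The rate follows by taking $j=2\log_qt$ and applying the Borel--Cantelli lemma.
\end{proof}

\subsection{Expressions in the Collected Subspaces}

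\begin{corollary}\label{cor:expr}
(a) Let $\Phi$ be a fixed expression formed from the subspaces $\Pi_e(t)$ of the terminals by sums and intersections. There are two tests and an integer $\kappa_0$, depending only on $\Phi$, the field and the terminals, such that in every network $\Phi$ has rate
\[
\kappa_0+c_\N(X,Y)-c_\N(X',Y').
\]
(b) Let $R_1,\dots,R_\ell$ be receivers with ordinary min-cuts $c_1,\dots,c_\ell$. Then $\bigcap_i\Pi_{R_i}$ has rate $\sum_ic_i-c_\N(X,Y)$, where
\[
V=X_s=\Big\{z\in\F_q^\ell:\sum_iz_i=0\Big\},\qquad Y_r=\{z\in V: z_i=0\text{ whenever }r\in R_i\}.
\]
\end{corollary}

\begin{proof}
(a) The annihilator $\Phi^\perp$ is the dual expression in the spaces $\Pi_e^\perp$. Attach an unknown $x_i\in\F_q^{kt}$ to each vertex $i$ of its parse tree. If $i$ has children $i',i''$, impose $x_i=x_{i'}+x_{i''}$ at a sum and $x_i=x_{i'}=x_{i''}$ at an intersection. At a leaf marked $e$ impose $x_i\in\Pi_e^\perp$. Then $\Phi^\perp$ is the set of values that the root unknown takes on solutions.

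Let $V$ be the space of scalar solutions of the equations at the inner vertices. Let $X_s$, respectively $Y_r$, consist of the $z\in V$ that vanish at the leaves marked $s$, respectively $r$. The solutions of the whole system form the kernel of this test, of dimension $t\sum_s\dim X_s-\rho(t)$. Intersecting all these spaces with $\{z_{\rm root}=0\}$ gives a second test $(X',Y')$. Its kernel consists of the solutions with root unknown zero. The difference of the two kernel dimensions is $kt-\dim\Phi$. Now apply Theorem~\ref{thm:cut}.

(b) The kernel of this test is the kernel of the summation map $\bigoplus_i\Pi_{R_i}^\perp\to\F_q^{kt}$, and it has dimension $(\ell-1)kt-\rho(t)$. The image of the summation map is $(\bigcap_i\Pi_{R_i})^\perp$. Hence
\begin{equation}\label{eq:int}
\dim\bigcap_i\Pi_{R_i}=\sum_i\dim\Pi_{R_i}-\rho(t).
\end{equation}
Theorem~\ref{thm:cut} gives the rate of each term on the right.
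\end{proof}

\subsection{Bottlenecks that Ordinary Cuts Miss}

\begin{example}
Three inputs enter a node $u$. There is a link $u\to p$, and there are links $u\to a_i$ and $p\to a_i$ for $i=1,2,3$. Each $a_i$ has two outputs, which form receiver $R_i$. Any three outputs can be reached from $u$ by link-disjoint paths, so all ordinary min-cuts equal those of the hub.

In Corollary~\ref{cor:expr}(b), $V$ is a plane and the receivers are assigned three distinct lines $L_1,L_2,L_3$. For the hub, the labels $0$ and $V$ cost $6$ and a line costs at least $7$. So the triple intersection has rate $0$. In our network the cut $U_u=V$, $U_p=0$, $U_{a_i}=L_i$ costs $5$, so the rate is at least $1$. It is exactly $1$, as pairwise intersections have rate $2+2-3$. The triple intersection reveals the hidden node $p$. \hfill$\blacksquare$
\end{example}

The next result shows that expansion does not remove the effect.

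\begin{theorem}\label{thm:bad}
Fix a prime $p$. For infinitely many $n$ there is a network on an $n$-node expander of bounded degree, with one input and one output at each node, such that $c_\N=c_\hub$ for all tests with $\dim V=1$. However, over every field of characteristic $p$ some test has $c_\N=O(n)$ and $c_\hub=\Omega(n\log n)$. The constants depend only on $p$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Sampling Subspaces with Bounded Degree}\label{sec:sample}

We want small sets of positions that sample every family of subspaces well. Sampling calls for a notion of average, so we first place the subspaces in a space where averages exist.

\subsection{Filtrations}

A \emph{filtration} of $V$ is a function $f:V\setminus\{0\}\to\mathbb R$ such that each $f^{\ge s}=\{v:f(v)\ge s\}\cup\{0\}$ is a subspace. The subspaces $f^{>s}$ are defined similarly. A basis \emph{splits} $f$ if each $f^{\ge s}$ is spanned by basis vectors. Any two filtrations $f,g$ are split by a common basis, and the quantities
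\[
\tr f=\sum_ef(e),\qquad \ip fg=\sum_ef(e)g(e),\qquad d(f,g)^2=\sum_e(f(e)-g(e))^2
\]
do not depend on that basis. We write $|f|^2=\ip ff$. The indicator $\one_A$ of a subspace is a filtration, and $\ip f{\one_A}$ is the trace of $f$ restricted to $A$. Counting vectors in a common basis gives, for $\theta>0$,
\begin{equation}\label{eq:cheb}
\delta(f^{\ge s+\theta},g^{>s})\le d(f,g)^2/\theta^2 .
\end{equation}

The space of filtrations is the product of a line with the Euclidean cone over the spherical building of $V$. Over every field it is therefore a complete CAT(0) space \cite[II.3.14, II.10A]{BH}. We use three standard properties of such spaces \cite{Stu}.
\begin{enumerate}
\item If $f_\lambda$ lies a fraction $\lambda$ of the way along the geodesic from $f_0$ to $f_1$, then
\begin{equation}\label{eq:cat}
d(g,f_\lambda)^2\le(1-\lambda)d(g,f_0)^2+\lambda d(g,f_1)^2-\lambda(1-\lambda)d(f_0,f_1)^2 .
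\end{equation}
\item For a random filtration $f$ with finitely many values, $\Var f=\min_z\E\, d(f,z)^2$ is attained at a unique point $b$, the \emph{barycenter}. For all $z$,
\begin{equation}\label{eq:var}
\E\, d(f,z)^2\ge\Var f+d(b,z)^2 .
\end{equation}
\item The barycenters of jointly distributed $f$ and $g$ are at distance at most $\E\, d(f,g)$.
\end{enumerate}
For a family $(f_x)$ indexed by a finite set, $\Var f$ refers to a uniform index. For a list $B$ of indices, $\Var_Bf$ refers to a uniform entry of $B$.

\subsection{Capturing a Fixed Fraction of the Variance}

Let $\Omega_n=\{a\in\Z_n^3:a_1+a_2+a_3=0\}$. A \emph{line} is a subset of $\Omega_n$ on which one coordinate has a prescribed value. There are $n^2$ points and $3n$ lines, each with $n$ points.

\begin{lemma}\label{lem:three}
Let $K$ be algebraically closed and uncountable. For every $n$ and every family $(f_p)_{p\in\Omega_n}$ of filtrations of a $K$-vector space,
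\[
\Var f\le\tfrac{13}{8}\,\E_L\Var_Lf ,
\]
where $L$ ranges over the lines.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:surface}.
\end{proof}

What matters is that $13/8<2$. Passing from a line to $\Omega_n$ doubles the logarithm of the number of points, at a cost smaller than a factor of two. Iterating this gain leads to bounded degree.

By a \emph{$\Delta$-regular graph} we mean a symmetric matrix of nonnegative integers with row sums $\Delta$. We write $\D_G(f)=\E\, d(f_x,f_y)^2$, where $x$ is a uniform vertex and $y$ is one step of the random walk on $G$ from $x$.

\begin{lemma}\label{lem:gap}
There is a power of two $\Delta$ with the following property. For every power of two $n$ there is a $\Delta$-regular graph $G$ on $[n]$ such that $\Var f\le416\,\D_G(f)$ for all families $(f_x)_{x\in[n]}$ of filtrations, in every dimension and over every field.
\end{lemma}

\begin{proof}
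See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Sampling with Arbitrarily Small Error}

A recursive construction cannot afford to lose a constant factor at each level. We therefore need samples that capture almost all of the variance.

\begin{lemma}\label{lem:sampler}
For every $\eta\in(0,1)$ there is $D$ with the following property. For every power of two $n\ge2$ there are lists $B_1,\dots,B_{n/2}$ of length $2D$, in which each element of $[n]$ occurs $D$ times in total, such that
\[
\E_j\Var_{B_j}f\ge(1-\eta)\Var f
\]
for all families $(f_x)_{x\in[n]}$ of filtrations, in every dimension and over every field.
\end{lemma}

\begin{proof}
The lists of level $0$ are the $n$ singletons. Given the $n\Delta^i$ lists of level $i$, place the graph of Lemma~\ref{lem:gap} on them. The lists of level $i+1$ are the concatenations $BB'$, one for each of its $n\Delta^{i+1}$ directed edges $(B,B')$. At every level all elements of $[n]$ occur equally often.

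Let $w_i$ be the average of $\Var_Bf$ over the lists of level $i$, so that $w_i\le\Var f$. Let $b^{(i)}=(b_B)$ be the family of their barycenters. By \eqref{eq:var} and the triangle inequality,
\[
\Var_{BB'}f\ge\tfrac12(\Var_Bf+\Var_{B'}f)+\tfrac14d(b_B,b_{B'})^2 .
\]
Lemma~\ref{lem:gap} then gives $w_{i+1}\ge w_i+\Var b^{(i)}/1664$. With $L=\lceil6656/\eta^2\rceil$, some $i<L$ therefore has $\Var b^{(i)}\le(\eta/2)^2\Var f$. Minkowski's inequality gives $\sqrt{\Var f}\le\sqrt{w_i}+\sqrt{\Var b^{(i)}}$. Hence
\[
w_L\ge w_i\ge(1-\eta/2)^2\Var f\ge(1-\eta)\Var f .
\]
Finally concatenate the lists of level $L$ in $n/2$ groups of equal size. This cannot decrease the average variance, and it gives $D=(2\Delta)^L$.
\end{proof}

The following lemma takes us from barycenters back to subspaces.

\begin{lemma}\label{lem:bar}
Let $(X_s)$ be a finite list of subspaces of $Z\subseteq V$, and let $b$ be the barycenter of the filtrations $\one_{X_s}$ of $V$. Then $b^{>0}\subseteq Z$, and $\E_s\,\delta(X_s,b^{\ge\theta})\le\theta\dim Z$ for every $\theta>0$.
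\end{lemma}

\begin{proof}
The barycenter is the unique minimizer of $\varphi(b)=|b|^2-2\,\E_s\ip b{\one_{X_s}}$. Let $b'$ equal $\max(b,0)$ on $Z$ and $0$ outside $Z$. It is a filtration with $|b'|\le|b|$ and $\ip{b'}{\one_{X_s}}\ge\ip b{\one_{X_s}}$. Hence $b=b'$, which proves the first claim.

Now add a small $\tau>0$ to the values of $b$ on $Z\setminus b^{\ge\theta}$. The result is still a filtration. The term $|b|^2$ grows by at most $2\tau\theta\dim Z+O(\tau^2)$, while $\ip b{\one_{X_s}}$ grows by $\tau\,\delta(X_s,b^{\ge\theta})$. Since $\varphi$ cannot decrease, the second claim follows as $\tau\to0$.
\end{proof}

We can now state the sampling theorem. It finds one subspace that nearly contains a typical member of the family and is nearly contained in the span of a typical sample.

\begin{theorem}\label{thm:disp}
For every $\varepsilon\in(0,1)$ there is $D_\varepsilon$ with the following property. For every power of two $n\ge2$ there are sets $B_1,\dots,B_{n/2}\subseteq[n]$, of size at most $D_\varepsilon$ and covering each element at most $D_\varepsilon$ times, such that the following holds over every field. Given subspaces $X_1,\dots,X_n$ of any space $V$, put $X'_j=\sum_{s\in B_j}X_s$ and $h=\E_j\dim X'_j$. Then some subspace $W\subseteq V$ satisfies
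\[
\E_s\,\delta(X_s,W)\le\varepsilon h,\qquad \E_j\,\delta(W,X'_j)\le\varepsilon h,\qquad \dim W\le2h .
\]
\end{theorem}

\begin{proof}
Put $\theta=\varepsilon/4$ and $\eta=\varepsilon\theta^2/2$. Take the lists of Lemma~\ref{lem:sampler}; their underlying sets will be the $B_j$. Let $f_s=\one_{X_s}$, let $o$ be the barycenter of the whole family, and let $b_j$ be the barycenter over the $j$th list. We have $\Var f\le\E_s\dim X_s\le h$. By \eqref{eq:var},
\[
\E_j\,d(b_j,o)^2\le\Var f-\E_j\Var_{B_j}f\le\eta h .
\]
Set $W=o^{\ge\theta}$. Lemma~\ref{lem:bar} gives $b_j^{>0}\subseteq X'_j$, so \eqref{eq:cheb} yields $\E_j\delta(W,X'_j)\le\eta h/\theta^2=\varepsilon h/2$. In particular $\dim W\le h+\varepsilon h/2$. For $s\in B_j$ we have
\[
\delta(X_s,W)\le\delta(X_s,b_j^{\ge2\theta})+\delta(b_j^{\ge2\theta},W).
\]
Average over $j$ and over the entries of the $j$th list. By Lemma~\ref{lem:bar} and \eqref{eq:cheb}, the result is at most $2\theta h+\eta h/\theta^2=\varepsilon h$.
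\end{proof}

\section{Linear-Size Networks in General Position}\label{sec:net}

\subsection{The Construction}

\begin{theorem}\label{thm:main}
For all $k,n\ge1$ there is an acyclic network $\N$ with $k$ inputs and $n$ outputs, with $O(k+n)$ nodes and links, degree $O(1)$ and depth $O(\log(k+n))$, such that
\[
c_\N(X,Y)=c_\hub(X,Y)
\]
for every test over every field. The implied constants are absolute.
\end{theorem}

\begin{proof}
An input with $X_s=0$ or an output with $Y_r=V$ costs nothing, so surplus terminals can be deleted. We may thus assume that $k=n$ is a power of two.

Let $\N_1$ be the hub. For $n\ge2$ take the sets $B_j$ of Theorem~\ref{thm:disp} with $\varepsilon=1/10$. The network $\N_n$ consists of nodes $a_s,b_r$ for $s,r\in[n]$, nodes $a'_j,b'_j$ for $j\in[n/2]$, and a copy of $\N_{n/2}$. Input $s$ enters $a_s$ and output $r$ leaves $b_r$. The $j$th input of the copy leaves $a'_j$, and its $j$th output enters $b'_j$. The remaining links are
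\[
a_s\to a'_j\ \ (s\in B_j),\qquad b'_j\to b_r\ \ (r\in B_j),\qquad a_s\to b_r\ \ (s\in B_{\lceil r/2\rceil}).
\]
The degrees are bounded, and each step of the recursion adds $O(n)$ links and constant depth. By \eqref{eq:hub} it remains to prove, by induction, that every cut $U$ costs at least $c_\hub(X,Y)$.

\emph{Step 1: moving the outer costs to the terminals.} Define
\[
\tilde X_s=X_s\cap U_{a_s}\cap\bigcap_{a_s\to v}U_v,\qquad \tilde Y_r=Y_r+U_{b_r}+\sum_{j:\,r\in B_j}U_{b'_j}.
\]
Input $s$ and the links leaving $a_s$ together cost at least $\delta(X_s,\tilde X_s)$. Output $r$ and the links $b'_j\to b_r$ together cost at least $\delta(\tilde Y_r,Y_r)$. Put
\[
X'_j=\sum_{s\in B_j}\tilde X_s\subseteq U_{a'_j},\qquad Y'_j=\bigcap_{r\in B_j}\tilde Y_r\supseteq U_{b'_j}.
\]
By induction and the monotonicity of $\delta$, the links of the copy of $\N_{n/2}$, with its terminals, cost at least $c=c_\hub(X',Y')$. The triangle inequality gives
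\[
c_\hub(X,Y)\le\sum_s\delta(X_s,\tilde X_s)+c_\hub(\tilde X,\tilde Y)+\sum_r\delta(\tilde Y_r,Y_r).
\]
So it suffices to show that $c_\hub(\tilde X,\tilde Y)\le c$. The links $a_s\to b_r$ provide the inclusions
\begin{equation}\label{eq:direct}
X'_{\lceil r/2\rceil}\subseteq U_{b_r}\subseteq\tilde Y_r .
\end{equation}
Let $W$ attain $c$, and write $c=c_1+c_2$ with $c_1=\sum_j\delta(X'_j,W)$ and $c_2=\sum_j\delta(W,Y'_j)$. We apply Theorem~\ref{thm:disp} three times.

\emph{Step 2: enlarging $W$ for the inputs.} Apply it in $V/W$ to the images of the $\tilde X_s$. Here $h=2c_1/n$. We obtain $W^+\supseteq W$ with
\[
\sum_s\delta(\tilde X_s,W^+)\le2\varepsilon c_1,\qquad\dim(W^+/W)\le4c_1/n .
\]

\emph{Step 3: shrinking $W$ for the outputs.} Apply it in the dual space $W^*$ to the annihilators of the spaces $\tilde Y_r\cap W$. Their sum over $B_j$ is the annihilator of $Y'_j\cap W$, so $h=2c_2/n$. The resulting subspace is the annihilator of some $W^-\subseteq W$, and
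\[
\sum_r\delta(W^-,\tilde Y_r)\le2\varepsilon c_2,\qquad\dim(W/W^-)\le4c_2/n .
\]

\emph{Step 4: choosing a subspace between the two.} Apply it in $W^+/W^-$ to the images of the spaces $\tilde X_s\cap W^+$. Now $h\le\dim(W^+/W^-)\le4c/n$. We obtain $W^0$ with $W^-\subseteq W^0\subseteq W^+$ and
\[
\sum_s\delta(\tilde X_s\cap W^+,W^0)\le4\varepsilon c,\qquad\sum_j\delta(W^0,X'_j+W^-)\le2\varepsilon c .
\]
The triangle inequality and \eqref{eq:direct} give
\begin{align*}
\delta(\tilde X_s,W^0)&\le\delta(\tilde X_s,W^+)+\delta(\tilde X_s\cap W^+,W^0),\\
\delta(W^0,\tilde Y_r)&\le\delta(W^0,X'_{\lceil r/2\rceil}+W^-)+\delta(W^-,\tilde Y_r).
\end{align*}
Sum over $s$ and $r$, noting that each $j$ equals $\lceil r/2\rceil$ twice. We get
\[
c_\hub(\tilde X,\tilde Y)\le2\varepsilon c_1+4\varepsilon c+4\varepsilon c+2\varepsilon c_2=10\varepsilon c=c. \qedhere
\]
\end{proof}

The labels of the neighbors of a node form a test. Hence any node of any loopless network can be replaced by the network of Theorem~\ref{thm:main} without changing a minimum subspace cut.

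\subsection{Implications for the Collected Subspaces}

\begin{corollary}\label{cor:mds}
Consider the network of Theorem~\ref{thm:main} over any finite field. Every expression in sums and intersections of the $\Pi_e(t)$ has the same rate as for the hub. In particular, for every $\ell$ and all receivers $R_1,\dots,R_\ell$ of size at most $k$, the intersection $\bigcap_i\Pi_{R_i}$ has rate
\begin{equation}\label{eq:bgm}
\max_{P_1\sqcup\dots\sqcup P_u=[\ell]}\ \sum_{j=1}^u\Big|\bigcap_{i\in P_j}R_i\Big|-(u-1)k ,
\end{equation}
where the maximum is over partitions into nonempty parts.
\end{corollary}

\begin{proof}
The first claim combines Theorem~\ref{thm:main} with Corollary~\ref{cor:expr}(a). For a partition, $\bigcap_{i\in P_j}\Pi_{R_i}$ has rate at least $|\bigcap_{i\in P_j}R_i|$. Adding codimensions shows that the rate in question is at least \eqref{eq:bgm}.

By \cite{Tian,BGM}, the number \eqref{eq:bgm} is the dimension of the corresponding intersection when the outputs carry $n$ generic vectors of a $k$-dimensional space. Regard these vectors as one use of the hub over an extension field. The first paragraph of the proof of Theorem~\ref{thm:cut} bounds the rank of the test of Corollary~\ref{cor:expr}(b) by $c_\hub$. By the identity \eqref{eq:int}, the number \eqref{eq:bgm} is thus at least $\sum_i|R_i|-c_\hub$, which is the rate.
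\end{proof}

\subsection{Noncommuting Coefficients}

In an acyclic network, attach a variable $x_{e'e}$ to each pair of links with $\head e=\tail e'$, and let the variables be noncommuting. This models coding with matrix coefficients of arbitrary size. The transfer entry $M_{rs}$ is the sum, over all paths from input $s$ to output $r$, of the product of the variables along the path, with later links on the left. We write $\ncrk$ for rank over the free skew field \cite{Cohn}.

\begin{theorem}\label{thm:free}
Let $M$ be the transfer matrix of the network of Theorem~\ref{thm:main}, and let $z_{rs}$ be distinct noncommuting variables. For every field $K$ and all matrices $A_0,A_{rs}$ over $K$ of a common size,
\[
\ncrk\Big(A_0+\sum_{r,s}A_{rs}M_{rs}\Big)=\ncrk\Big(A_0+\sum_{r,s}A_{rs}z_{rs}\Big).
\]
Consequently $z_{rs}\mapsto M_{rs}$ extends to an embedding of the free skew field on the $z_{rs}$.
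\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For $k=n$ the matrix $M$ depends on only $O(n)$ variables. If they commuted, its $n^2$ entries would be algebraically dependent for large $n$.

\section{Conclusions and Discussion}\label{sec:concl}

Subspace cuts determine the rates of all sums and intersections of the subspaces that receivers collect under randomized network coding with buffers. They detect more than ordinary cuts do. Even so, one acyclic network of linear size matches a hub on all of them, so no such rate can tell the two apart.

The construction is deterministic, but the constants coming from Lemmas~\ref{lem:gap} and~\ref{lem:sampler} are far too large for a practical overlay. We do not know whether random sets of constant size satisfy Theorem~\ref{thm:disp} over finite fields. Our results on intersections also concern rates. It remains open whether a network of linear size, used once with scalar coefficients, can generate a code that is higher-order MDS of every order.

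\appendices

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
Let $R=\F_p[x]/(\phi)$ with $\phi$ irreducible of degree $2u$. Let $\Gamma=SL_3(R)$ and $n=|\Gamma|<p^{16u}$. The group $SL_3(\F_p[x])$ has property (T), and it is generated by the elementary matrices with off-diagonal entry $\pm1$ or $\pm x$. So the Cayley graphs of its quotients $\Gamma$ have degree at most $24$ and edge expansion at least $1/\Lambda$, for an integer $\Lambda$ depending only on $p$ \cite{BHV}. Replace each edge $\{g,g\sigma\}$ by $\Lambda$ links in each direction.

Suppose $\dim V=1$. Given a cut, change all labels to the majority label. The terminal costs grow by at most the number of changed nodes. By expansion, the internal links cost at least that much before the change, and they cost nothing after it. Hence $c_\N=c_\hub$.

Now regard $V=R^3$ as a space of dimension $6u$ over $\F_p$. Let $U$ consist of the triples of polynomials of degree less than $u$, and take $X_g=Y_g=gU$. Every generator $\sigma$ satisfies $\delta(\sigma U,U)=\delta(U,\sigma U)\le1$. So the cut $U_g=gU$ costs at most $24\Lambda n$.

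The group $\Gamma$ is transitive on nonzero vectors, so
\[
\E_g|U\cap gU|=1+\frac{(p^{3u}-1)^2}{p^{6u}-1}\le2 .
\]
By Jensen's inequality $\E_g\dim(U\cap gU)\le1$. Therefore every $W$ satisfies
\[
\sum_gd_S(gU,W)\ge\frac n2\,\E_{g,g'}d_S(gU,g'U)\ge n(3u-1).
\]
Both bounds remain valid after extending scalars.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Until the last step, fields are algebraically closed and uncountable. Let $\gamma(G)$ be the least $\gamma\ge1$ such that $\Var f\le\gamma\D_G(f)$ for all such fields, all dimensions and all $f$. We use the same notation for symmetric stochastic matrices. Steps 2--4 follow \cite{RVW,MN13,MN15}.

\emph{Step 1: base graphs.} Let $H_0$ be the complete graph with loops on two vertices, so $\gamma(H_0)=1$. If $H_j$ has $n_j$ vertices, form $H_{j+1}$ on $\Omega_{n_j}$ by placing a copy of $H_j$ on every line. Then $H_j$ has $2^{2^j}$ vertices and degree $2\cdot3^j$. Lemma~\ref{lem:three} gives $\gamma(H_j)\le(13/8)^j$.

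\emph{Step 2: replacement.} Let $G$ be $D$-regular on a set $\Omega$, and let $H$ be $D'$-regular on $[D]$. Numbering the edges at each vertex of $G$ turns them into an involution of $\Omega\times[D]$. Let $G\circ H$ consist of $D'$ copies of this involution and a copy of $H$ on each cloud $\{v\}\times[D]$. It is $2D'$-regular. Its energy is $\D_{G\circ H}=(\D_1+\D_2)/2$, where $\D_1$ and $\D_2$ are the averages over involution edges and cloud edges.

Let $b_v$ be the barycenter of $f$ on cloud $v$, and put $w=\E\, d(f_{v,i},b_v)^2\le\gamma(H)\D_2$. The triangle inequality gives $\Var f\le2w+2\Var b$ and $\D_G(b)\le3(2w+\D_1)$. Hence
\[
\gamma(G\circ H)\le28\,\gamma(G)\gamma(H).
\]

\emph{Step 3: powering.} Let $P$ be a symmetric stochastic matrix, let $t\ge2\gamma(P)+1$ be even, and let $A=\frac1t\sum_{i=0}^{t-1}P^i$. We claim that $\gamma(A)\le104$.

Given $f$, choose $g$ so that each $g_x$ is the barycenter of the measure with mass $1/t$ at $f_x$ and mass $(1-1/t)P_{xy}$ at $g_y$. Such a $g$ exists because, by property 3, this rule is a contraction in the supremum metric. Let $v(x)$ be the variance of that measure. For every $z$, inequality \eqref{eq:var} reads
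\[
\big(I-(1-\tfrac1t)P\big)\,d(g_\cdot,z)^2+v\le\tfrac1t\,d(f_\cdot,z)^2 .
\]
The inverse of the matrix on the left is $tQ$, where $Q=\sum_{i\ge0}\frac1t(1-\frac1t)^iP^i$ is symmetric and stochastic. Apply it, evaluate at $x$ with $z=f_x$, and average over $x$. The result is
\[
2\,\E\, d(f_x,g_x)^2+(t-1)\D_P(g)\le\D_Q(f).
\]
Since $\Var f\le2\,\E\, d(f_x,g_x)^2+2\gamma(P)\D_P(g)$, we get $\Var f\le\D_Q(f)$.

For $i\le t/2$, average the inequality $\D_{P^i}\le2\D_{P^{i+j}}+2\D_{P^j}$ over $0\le j<t/2$. This gives $\D_{P^i}\le8\D_A$. Cutting a longer walk into pieces of length at most $t/2$ gives $\D_{P^i}\le8(1+2i/t)^2\D_A$ for all $i$. Under the weights defining $Q$, the index $i$ has mean at most $t$ and second moment at most $2t^2$. So $\D_Q\le104\,\D_A$, which proves the claim.

\emph{Step 4: iteration.} Let $t$ be the least even integer with $t\ge2\cdot28\cdot208\,(13/8)^j+1$. Since $13/8<2$, we can fix $j$ so large that
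\[
t(4\cdot3^j)^{t-1}\le D:=2^{2^j}.
\]
Let $G_1$ be the complete graph with loops on $D$ vertices. Suppose that $G_i$ is $D$-regular on $D^i$ vertices, with $\gamma(G_i)\le208$. Apply Step 3 to $G_i\circ H_j$. The matrix $A$ is the transition matrix of a graph of degree $t(4\cdot3^j)^{t-1}\le D$. Take the largest multiple of this graph that has degree at most $D$, and add loops to reach degree $D$. At least half of the energy is kept. So the resulting graph $G_{i+1}$ has $\gamma(G_{i+1})\le208$.

\emph{Step 5: all sizes and all fields.} Given a power of two $n$, take the least $i\ge1$ with $D^i\ge n$. Merge the vertices of $G_i$ in groups of size $D^i/n\le D$, and repeat edges uniformly to reach degree $\Delta=D^2$. Neither operation increases $\gamma$.

Finally, embed any field $K$ in an uncountable algebraically closed field $K'$. Extension of scalars preserves distances between filtrations. For independent uniform $x,y$, inequality \eqref{eq:var} over $K$ and the triangle inequality over $K'$ give
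\[
\Var_Kf\le\tfrac12\E\, d(f_x,f_y)^2\le2\Var_{K'}f\le416\,\D_G(f). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We use the formula of \cite{FR}. If the $L_i$ are linear maps over $K$ with a common domain and range, then the nullity of $\sum_ix_iL_i$ over the free skew field is
\begin{equation}\label{eq:fr}
\max_Z\Big(\dim Z-\dim\sum_iL_iZ\Big),
\end{equation}
where $Z$ ranges over the subspaces of the domain.

Let $A_0$ and the $A_{rs}$ map $K^a$ to $K^b$. Put $V=(K^a)^k$, let $\iota_s:K^a\to V$ be the $s$th inclusion, and let $\pi_r(v)=\sum_sA_{rs}v_s$. Then $\pi_r\iota_s=A_{rs}$. We claim that in any acyclic network $\N$ the nullity of $A_0+\sum A_{rs}M_{rs}$ is
\begin{equation}\label{eq:null}
\max_{Z_0\subseteq K^a,\ A_0Z_0\subseteq Z'\subseteq K^b}\Big[\dim Z_0-\dim Z'-c_\N\big((\iota_sZ_0)_s,(\pi_r^{-1}Z')_r\big)\Big].
\end{equation}

Take an unknown $y$ of length $a$ and a $V$-valued unknown $y_e$ for each internal link. For an input $s$ write $y_s=\iota_sy$. With new variables $w_0$ and $w_{e'}$, consider the system
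\[
w_{e'}y_{e'}-\sum_ex_{e'e}y_e=0\quad(e'\text{ internal}),\qquad w_0A_0y+\sum_r\sum_ex_{re}\pi_ry_e=0 .
\]
Multiplying each equation by the inverse of its variable $w$ is an invertible change of the variables $x$. Eliminating the $y_e$ then shows that the system has the nullity we want. Each variable occurs in only one block of the system. So in \eqref{eq:fr} we may replace $Z$ by the direct sum $Z_0\oplus\bigoplus_eZ_e$ of its projections.

Given such a $Z$, put $Z_s=\iota_sZ_0$, $U_v=\sum_{\head e=v}Z_e$ and $Z'=A_0Z_0+\sum_r\pi_rU_{\tail r}$. The value of $Z$ in \eqref{eq:fr} is
\[
\dim Z_0-\dim Z'-\sum_{e\text{ internal}}\delta(U_{\tail e},Z_e).
\]
The terminals cost nothing in the cut $U$, and $Z_e\subseteq U_{\head e}$. So this value is at most \eqref{eq:null}.

Conversely, take $Z_0$, $Z'$ and a cut $U$. Shrink $Z_0$ so that $\iota_sZ_0\subseteq U_{\head s}$ for all $s$. This loses at most as many dimensions as the inputs cost. Enlarge $Z'$ so that it contains every $\pi_rU_{\tail r}$. This adds at most as many dimensions as the outputs cost. Put $Z_e=U_{\tail e}\cap U_{\head e}$. The image in the block of equation $e$ then lies in $U_{\tail e}$, and the image in the last block lies in the enlarged $Z'$. So \eqref{eq:fr} is at least $\dim Z_0-\dim Z'-\cost(U)$, for the original $Z_0$ and $Z'$. This proves the claim.

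By Theorem~\ref{thm:main}, the number \eqref{eq:null} is the same for our network and for the hub, whose transfer entries are distinct variables. This gives the equality of ranks. By Higman's linearization, $z_{rs}\mapsto M_{rs}$ then sends every full square matrix over $K\langle z\rangle$ to an invertible one. It therefore extends to the free skew field \cite{Cohn}.
\end{proof}

\section{A Sheaf on an Abelian Surface}\label{app:surface}

We deduce Lemma~\ref{lem:three} from the following statement about filtrations on points and lines.

\begin{lemma}\label{lem:lines}
Let $K$ be algebraically closed and uncountable, and let $V$ be a $K$-vector space. Assign filtrations $f_p$ of $V$ to the points of $\Omega_n$ and $g_L$ to its lines. Let $w$ be the average of $d(g_L,f_p)^2$ over the $3n^2$ pairs with $p\in L$. Then $\Var g\le\frac{13}8w$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:three} from Lemma~\ref{lem:lines}]
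Let $g_L$ be the barycenter of $f$ on $L$, so that $w=\E_L\Var_Lf$. Let $o$ be the barycenter of $g$. Let $f'_p$ lie a fraction $5/13$ of the way from $o$ to $f_p$. Apply Lemma~\ref{lem:lines} to $f'$ and $g$, and then use \eqref{eq:cat}:
\[
\tfrac8{13}\Var g\le\E\, d(g_L,f'_p)^2\le\tfrac8{13}\Var g+\tfrac5{13}w-\tfrac5{13}\cdot\tfrac8{13}\,\E\, d(o,f_p)^2 .
\]
Hence $\Var f\le\E\, d(o,f_p)^2\le\frac{13}8w$.
\end{proof}

To prove Lemma~\ref{lem:lines} we encode $g$ in a sheaf and bound its Euler characteristic from both sides. We use Riemann--Roch, Serre duality, the Hodge index theorem and the basic properties of slope stability \cite[Ch.~1]{HL}. All of them hold in every characteristic.

Both sides of the inequality are continuous, homogeneous of degree two, and unchanged when a constant is added to all filtrations. We may therefore assume that all values are integers in $[0,R]$ for some $R$. Let $m=\dim V$.

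\subsection{The Sheaf}

Choose an elliptic curve $E$ over $K$, ordinary if the characteristic is positive. Its group contains a copy of $\Z_n$ and, since $K$ is uncountable, a point $\omega$ of infinite order. Let
\[
S=\{x\in E^3:x_1+x_2+x_3=0\}\cong E\times E .
\]
For fixed $i$ the curves $\{x_i=\text{const}\}$ are disjoint and share a numerical class $H_i$, with $H_i^2=0$. Curves with different $i$ meet transversally in one point. The class $H=H_1+H_2+H_3$ is ample, with $H\cdot H_i=2$ and $H^2=6$.

Let $N$ be large and put $J=2N+1$. For each line $L=\{a_i=a\}$ take the $J$ curves $C=\{x_i=a+j\omega\}$ with $|j|\le N$, and put $g_C=g_L$. These $3nJ$ curves are distinct.

Let $\sE$ be the sheaf of $V$-valued rational functions on $S$ that have poles only along these curves and obey the following rule. In a basis splitting $g_C$, the coordinate of a basis vector $e$ has a pole of order at most $g_C(e)$ along $C$. The rule does not depend on the basis, and $\sE$ is coherent and torsion-free of rank $m$.

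For a subspace $M\subseteq V$, the subsheaf $\sE_M$ of $M$-valued sections is obtained in the same way from the restricted filtrations. Hence
\begin{equation}\label{eq:deg}
c_1(\sE_M)\cdot H=2\sum_C\ip{g_C}{\one_M}=6nJ\;\E_L\ip{g_L}{\one_M}.
\end{equation}

\subsection{The Lower Bound}

An intersection point of the chosen curves has a unique expression $z=(a_i+j_i\omega)_{i=1}^3$ with $a\in\Omega_n$ and $j_1+j_2+j_3=0$. The number $k_z\in\{2,3\}$ of chosen curves through $z$ is the number of indices with $|j_i|\le N$. Put $f_z=f_a$. For each $a$ there are $T=3N^2+3N+1$ triple points, and $J^2-T$ double points for each pair of directions.

Let $\pi:\tilde S\to S$ be the blow-up of all these points, and let $\Theta$ be its canonical class. Give the strict transform $\tilde C$ the filtration $g_C$, and give the exceptional curve $D_z$ the filtration $k_zf_z$. List all these curves as $D_\alpha$, with filtrations $g_\alpha$. They are smooth and cross transversally, and at most two pass through any point. Define a sheaf $\sF$ on $\tilde S$ by the same rule as before. We claim that
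\begin{equation}\label{eq:rr}
2\chi(\sF)=\sum_{\alpha,\beta}\ip{g_\alpha}{g_\beta}\,D_\alpha\cdot D_\beta-\sum_\alpha\tr(g_\alpha)\,\Theta\cdot D_\alpha .
\end{equation}

Start from $V\otimes\sO_{\tilde S}$, which has $\chi=0$, and allow the poles one curve at a time and one order at a time. Consider the step from $\min(g_\alpha,k-1)$ to $\min(g_\alpha,k)$ on $D_\alpha$, with the curves $\beta<\alpha$ already treated. Let $M=g_\alpha^{\ge k}$. At a crossing, a common splitting basis writes both sheaves as sums of line bundles. This shows that their quotient contains $M\otimes\sO(kD_\alpha)|_{D_\alpha}$ with colength $\sum_{\beta<\alpha}(D_\alpha\cdot D_\beta)\ip{g_\beta}{\one_M}$. By adjunction,
\[
\chi\big(\sO(kD_\alpha)|_{D_\alpha}\big)=(k-\tfrac12)D_\alpha^2-\tfrac12\Theta\cdot D_\alpha .
\]
Summing over $k\ge1$ and $\alpha$ gives \eqref{eq:rr}, because $\sum_k\one_{g_\alpha^{\ge k}}=g_\alpha$ and $\sum_k(k-\frac12)\dim g_\alpha^{\ge k}=\frac12|g_\alpha|^2$.

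The strict transforms are pairwise disjoint, and $\tilde C\cdot D_z=1$ for $z\in C$. Both $-\tilde C^2$ and $\Theta\cdot\tilde C$ equal the number of blown-up points on $C$. Also $D_z^2=\Theta\cdot D_z=-1$. So \eqref{eq:rr} becomes
\[
2\chi(\sF)=\sum_z\sum_{C\ni z}\Big[(k_z-1)|g_C|^2-k_z\,d(g_C,f_z)^2+\tr f_z-\tr g_C\Big].
\]
Each of the $3n^2$ pairs $p\in L$ contributes $T$ terms with $k_z=3$ and $2(J^2-T)$ terms with $k_z=2$. As $N\to\infty$ we have $T/J^2\to3/4$.

The sheaf $\pi_*\sF$ is a subsheaf of $\sE$ of finite colength, and $R^1\pi_*\sF$ has finite length. Hence $\chi(\sE)\ge\chi(\pi_*\sF)\ge\chi(\sF)$. Writing $\lambda=\E_p\tr f_p-\E_L\tr g_L$, we conclude that
\begin{equation}\label{eq:low}
\frac{2\chi(\sE)}{3n^2J^2}\ge2\,\E_L|g_L|^2-\frac{13}4w+\frac54\lambda-o(1).
\end{equation}

\subsection{The Upper Bound}

The slope of a torsion-free sheaf is $c_1\cdot H$ divided by its rank. Refine the Harder--Narasimhan filtration of $\sE$ to a filtration $(\sE_i)$ with torsion-free slope-stable quotients $\sG_i$. Let their ranks be $r_i$ and their slopes $\mu_1\ge\mu_2\ge\cdots$.

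A stable sheaf has only scalar endomorphisms, and the canonical bundle of $S$ is trivial. So Serre duality gives $\chi(\sG_i,\sG_i)\le2$. On an abelian surface, Riemann--Roch reads $\chi(\sG_i,\sG_i)=2r_i\chi(\sG_i)-c_1(\sG_i)^2$. The Hodge index theorem gives $c_1(\sG_i)^2\le r_i^2\mu_i^2/6$. Therefore
\begin{equation}\label{eq:bog}
2\chi(\sE)\le\frac16\sum_ir_i\mu_i^2+2m .
\end{equation}

We next show that large gaps between the slopes come from constant subspaces. Put $\beta=4nR$, which does not depend on $N$. We claim that if $\mu_i-\mu_{i+1}>\beta$, then $\sE_i=\sE_M$ for some $M\subseteq V$.

Let $\tau$ be the translation of $S$ by $(\omega,-\omega,0)$ or by $(0,\omega,-\omega)$. The preimage of a chosen curve is either a chosen curve with the same filtration, or one of $2n$ further curves with $|j|=N+1$. Let $B$ be $R$ times the sum of these $2n$ curves. Then $\tau^*\sE\subseteq\sE(B)$ as sheaves of rational functions, and $B\cdot H=\beta$.

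Translations preserve numerical classes. So $\tau^*\sE_i$ is filtered by stable sheaves of slope at least $\mu_i$. On the other hand $(\sE/\sE_i)(B)$ is filtered by stable sheaves of slope at most $\mu_{i+1}+\beta<\mu_i$. The map $\tau^*\sE_i\to(\sE/\sE_i)(B)$ is therefore zero.

It follows that the generic fiber of $\sE_i$, a subspace of $V\otimes K(S)$, is invariant under both translations. So are the entries of its reduced echelon basis. The two translations generate the Zariski dense subgroup $\Z\omega\times\Z\omega$ of $E\times E$, so these entries are constants. The generic fiber is thus $M\otimes K(S)$ for some $M\subseteq V$. Since $\sE/\sE_i$ is torsion-free, $\sE_i=\sE_M$, as claimed.

Cutting the sequence of slopes at the gaps larger than $\beta$ gives a flag $0=M_0\subset\dots\subset M_u=V$. Let $\nu_1>\dots>\nu_u$ be the slopes of the quotients $\sE_{M_j}/\sE_{M_{j-1}}$. Each $\nu_j$ is the rank-weighted mean of a group of slopes $\mu_i$, and these lie within $m\beta$ of it. Let $h$ be the filtration with value $\nu_j/(6nJ)$ on $M_j\setminus M_{j-1}$. Then
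\[
\sum_ir_i\mu_i^2\le(6nJ)^2|h|^2+m^3\beta^2 .
\]
By \eqref{eq:deg},
\[
\E_L\ip{g_L}h=\sum_j\frac{\nu_j}{6nJ}\,\E_L\big[\ip{g_L}{\one_{M_j}}-\ip{g_L}{\one_{M_{j-1}}}\big]=|h|^2 .
\]
Hence $\Var g\le\E_Ld(g_L,h)^2=\E_L|g_L|^2-|h|^2$. Substituting in \eqref{eq:bog} gives
\begin{equation}\label{eq:up}
\frac{2\chi(\sE)}{3n^2J^2}\le2\,\E_L|g_L|^2-2\Var g+o(1).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lines}}

Compare \eqref{eq:low} with \eqref{eq:up} and let $N\to\infty$. We obtain
\[
\Var g\le\tfrac{13}8w-\tfrac58\lambda
\]
for all filtrations with nonnegative integer values. Multiplying all filtrations by a positive integer $k$ multiplies $\Var g$ and $w$ by $k^2$, and $\lambda$ only by $k$. Letting $k\to\infty$ gives $\Var g\le\frac{13}8w$. \hfill$\blacksquare$

\end{document}
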